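# A Short Proof of the Gap Theorem for Box Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n_q(M,d)$ and $n_q^\square(M,d)$ denote the least length of a traditional code and of a box code, respectively, with $q$ symbols, $M$ codewords and distance at least $d$. Langberg, Schwartz and Tamo proved that $n_2(M,3)-n_2^\square(M,3)\ge 1-O(1/\sqrt{\log M})$ along an explicit sequence of sizes $M$. We prove this in a few lines, for the same sizes and with the smaller error term $12/\log_2 M$, by splitting some codewords of a shortened Hamming code in two. The same step gives a gap of at least $1-o(1)$ along an infinite sequence of sizes for every fixed $q\ge2$ and $d\ge1$. We also reprove their lower bound for binary box codes on graphs, correcting one term that fails when there are isolated vertices.

## I. Introduction

Let $n_q(M,d)$ be the least $n$ for which $\Sigma_q^n$ contains $M$ words at pairwise Hamming distance at least $d$. Here $\Sigma_q=\{0,\dots,q-1\}$ and $q\ge2$. Langberg, Schwartz and Tamo [9] studied a relaxation in which a codeword may leave entries *unprotected*, and is charged only for the remaining ones.

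Formally, a *word* is an infinite sequence over $\Sigma_q\cup\{\square\}$ with finitely many entries in $\Sigma_q$. These entries are *protected*, and their number is the *length* $\|w\|_\square$ of the word $w$. The distance between two words is
$$d^\square(w,w')\triangleq\big|\{i: w_i,w'_i\in\Sigma_q,\ w_i\ne w'_i\}\big|.$$
A *box code* is a finite set of words, and its length is the average length of its members. We write $n_q^\square(M,d)$ for the least length of a box code with $M$ words at pairwise distance at least $d$. Padding a traditional code with $\square^\infty$ shows that $n^\square_q(M,d)\le n_q(M,d)$. The central question of [9] concerns the slack in this inequality.

**Question 1** ([9]). *Can the gap $n_q(M,d)-n_q^\square(M,d)$ be positive, and how large can it be?*

The main theorem of [9] answers the first part. For $m\ge3$, put
$$n\triangleq2^m-1,\qquad M\triangleq\frac{2^n}{n+1},\qquad M^\square\triangleq\frac M2+\Big\lceil\frac M{2n}\Big\rceil. \tag{1}$$
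Then [9, Theorem 1] states that, for all sufficiently large $m$,
$$n_2^\square(M^\square,3)\le n_2(M^\square,3)-1+O\big(1/\sqrt{\log M^\square}\big). \tag{2}$$

The only earlier proof we know is that of [9]. It starts from the Hamming code of length $n$, discards codewords, and erases a symbol from most of the others. Counting the words that must keep this symbol is done through the weight distribution of the Hamming code [4], its log-concavity [11], and estimates for central binomial coefficients.

We start instead from length $n-1$ and add symbols to a few codewords. None of these three tools is then needed, and the starting code enters only through its length, size and distance.

### A. Bipartite graph coverings and prior results

Given a graph $G$ on $M$ vertices, let $n^\square_{G,2}(M,d)$ be the least average length of binary words $c_u$, one per vertex $u$, such that adjacent vertices receive words at distance at least $d$. Each coordinate defines a complete bipartite graph, joining the vertices with a $0$ to those with a $1$. Hence $Mn^\square_{G,2}(M,d)$ is the least total number of vertices in a family of bipartite graphs that covers every edge of $G$ at least $d$ times [9].

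In this language, Hansel [5] proved that $n_2^\square(M,1)\ge\log_2M$. Bollobás and Scott [2] found the exact value,
$$n_2^\square(2^k+s,1)=k+\frac{2s}{2^k+s},\qquad 0\le s<2^k. \tag{3}$$
Lower bounds for larger $d$ were given by Kim and Lee [8] and by Alon [1]. Alon's bounds were extended in [9, Theorem 5].

The closest precedent for our construction is (3). That value is attained by splitting $s$ leaves of a complete binary tree, an operation familiar from Huffman coding [6]. We perform the same split, repeating the new bit $d$ times. The result is a variable-length error-correcting code, a class with its own literature [3]. We claim no novelty for the operation. The contribution is the observation that it suffices for (2).

### B. Overview

Section II proves (2) with a smaller error term. It also extends the gap to all $q$ and $d$ at suitable sizes, which recovers the Reed–Solomon result [9, Theorem 2]. Section III, on which Section II does not depend, treats the lower bound for graphs and shows that the constant $1$ in (2) cannot be increased.

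## II. The Gap Between $n_q(M,d)$ and $n_q^\square(M,d)$

In a traditional code, lengthening one codeword forces us to lengthen all of them. In a box code it does not, so one more codeword can be bought for $2d$ protected symbols in total.

**Construction 1.** Let $\mathcal C\subseteq\Sigma_q^\ell$ consist of $A$ words at pairwise distance at least $d$, and let $0\le s\le A$. Choose any $s$ codewords, and replace each chosen $c$ by the two words
$$c\,\underbrace{0\cdots0}_{d}\qquad\text{and}\qquad c\,\underbrace{1\cdots1}_{d}.$$
Keep the other codewords, and pad every word with $\square^\infty$.

**Lemma 1.** *Construction 1 gives a box code of size $A+s$, distance at least $d$, and length*
$$\ell+\frac{2ds}{A+s}.$$

*Proof.* Two words coming from different codewords of $\mathcal C$ differ in at least $d$ of the first $\ell$ positions. Two words coming from the same codeword differ in the next $d$ positions. Of the $A+s$ words, $2s$ have length $\ell+d$ and the rest have length $\ell$. ∎

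**Theorem 1.** *For every $m\ge3$, with $M^\square$ as in (1),*
$$n_2^\square(M^\square,3)\le n_2(M^\square,3)-1+\frac{12}{\log_2M^\square}.$$

*Proof.* Let $\mathcal C$ be the shortened Hamming code, that is, the kernel of a binary $m\times(n-1)$ matrix with distinct nonzero columns. It has length $n-1$, distance at least $3$, and size $2^{n-1-m}=M/2$. Put $s=\lceil M/(2n)\rceil$. Since $M\ge2n$, we have $s\le M/n\le M/2$, and Lemma 1 gives
$$n_2^\square(M^\square,3)\le n-1+\frac{6s}{M/2}\le n-1+\frac{12}{n}.$$

For traditional codes we use ball packing, as in [9]. Since $M$ is a power of $2$ and $n>1$ is odd, $M/(2n)$ is not an integer, so
$$M^\square>\frac M2+\frac M{2n}=\frac{2^{n-1}}n.$$
A ball of radius $1$ in $\{0,1\}^{n-1}$ has $n$ points, so $M^\square$ such balls cannot be disjoint. Thus $n_2(M^\square,3)\ge n$. Finally, $\log_2M^\square\le n$. ∎

Theorem 1 implies (2). Splitting a single codeword gives a statement for every alphabet and distance. Let $A_q(\ell,d)$ be the largest size of a traditional $q$-ary code of length $\ell$ and distance at least $d$.

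**Theorem 2.** *Let $q\ge2$, $d\ge1$, $\ell\ge1$, and $M=A_q(\ell,d)+1$. Then*
$$n_q^\square(M,d)\le n_q(M,d)-1+\frac{2d}M.$$

*Proof.* Lemma 1, applied with $s=1$ to a code of size $A_q(\ell,d)$, gives $n_q^\square(M,d)\le\ell+2d/M$. By the choice of $M$, we have $n_q(M,d)\ge\ell+1$. ∎

For fixed $q$ and $d$, the error term $2d/M$ tends to $0$ as $\ell\to\infty$. The value of $A_q(\ell,d)$ need not be known. When it is known, the size $M$ becomes explicit.

**Corollary 1.** *Let $k\ge2$ and $d\ge1$, and let $q\ge k+d$ be a prime power. Then*
$$n_q^\square(q^{k-1}+1,d)\le n_q(q^{k-1}+1,d)-1+\frac{2d}{q^{k-1}+1}.$$

*Proof.* The $[k+d-2,k-1,d]_q$ Reed–Solomon code and the Singleton bound $A_q(\ell,d)\le q^{\ell-d+1}$ (see [10]) give $A_q(k+d-2,d)=q^{k-1}$. Apply Theorem 2. ∎

This implies [9, Theorem 2], where the numerator of the error term is
$$1+(q-1)\binom{k+d-1}{d}\ge1+2(d+1)>2d.$$

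## III. Lower Bounds for General Graphs

We turn to [9, Theorem 5]. Let $\alpha$ be the independence number of $G$, and let $\alpha_u$ be the largest size of an independent set containing the vertex $u$. Put
$$r\triangleq\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad L\triangleq\log_2\frac M\alpha.$$

**Theorem 3.** *Let $d\ge1$, and let $G$ have $M$ vertices, of which $M'$ are not isolated. Then $n^\square_{G,2}(M,d)$ is at least each of*
$$\text{(a) }\ \frac{2d}\alpha-\frac{2d}M,\qquad
\text{(b) }\ L+r\log_2\frac{2L}{d-1},\qquad
\text{(c) }\ \frac{M'}M\,r+\frac1M\sum_u\log_2\frac M{\alpha_u}.$$
*In (b), the second summand is read as $0$ if $r=0$, and as $-\infty$ if $r\ge1$ and $L=0$.*

This is the statement in [9], except that there (c) lacks the factor $M'/M$. The two agree when $G$ has no isolated vertices. In general the factor cannot be dropped. If $G$ has a single edge, $d\ge3$ and $M>2d$, then $n^\square_{G,2}(M,d)\le2d/M<1\le r$.

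The edge count for (a) and the inequalities (4) and (5) below follow the methods of [1] and [9]. What we change is that (b) and (c) are both read off from (5), and isolated vertices need no separate reduction.

*Proof.* Take words $c_u$ of average length $n=n^\square_{G,2}(M,d)$, with all protected entries in the first $\eta$ coordinates. Write $\ell_u=\|c_u\|_\square$. By minimality $\ell_u=0$ if $u$ is isolated, and otherwise $\ell_u\ge d$.

A coordinate with $h$ protected entries separates at most $h^2/4\le Mh/4$ pairs of vertices. Summing over coordinates gives $d|E(G)|\le M^2n/4$. Turán's theorem [12] gives $|E(G)|\ge M^2/(2\alpha)-M/2$, and (a) follows.

Next, let $v\in\{0,1\}^\eta$ be uniformly random, and let $I=\{u:d^\square(c_u,v\square^\infty)\le r\}$. The words of any two vertices in $I$ are at distance at most $2r<d$. Hence $I$ is independent, and $\sum_{u\in I}1/\alpha_u\le1$. Taking expectations,
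$$\sum_u\frac{V_u\,2^{-\ell_u}}{\alpha_u}\le1,\qquad\text{where } V_u\triangleq\sum_{i=0}^r\binom{\ell_u}i. \tag{4}$$
The inequality of arithmetic and geometric means turns this into
$$n\ge\frac1M\sum_u\log_2\frac M{\alpha_u}+\frac1M\sum_u\log_2V_u. \tag{5}$$
For $r=0$, this proves (b) and (c).

Suppose $r\ge1$. If $\ell\ge r$, then $\binom\ell i\ge\binom ri(\ell/r)^i$ for $i\le r$, because $(\ell-j)/(r-j)\ge\ell/r$ for $0\le j<r$. Therefore
$$V_u\ge(1+\ell_u/r)^r, \tag{6}$$
and this also holds when $\ell_u=0$. In particular $V_u\ge2^r$ for every non-isolated $u$, so (5) gives (c).

For (b), let $\gamma$ be the geometric mean of the numbers $r+\ell_u\ge1$. By (5) and (6),
$$n\ge L+r\log_2(\gamma/r).$$
Since $2r\le d-1$, it remains to show that $\gamma\ge L$.

Let $\psi(x)=(1+1/x)2^{-x}$. The function
$$-x\psi'(x)=(\ln2)(x+1)2^{-x}+2^{-x}/x$$
decreases on $[1,\infty)$, so $\psi(x)$ is a convex function of $\ln x$ there. Jensen's inequality, the bound $\psi(r+\ell)\le2^{-\ell}$, and (4) give, in this order,
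$$2^{-\gamma}\le\psi(\gamma)\le\frac1M\sum_u\psi(r+\ell_u)\le\frac1M\sum_u2^{-\ell_u}\le\frac\alpha M=2^{-L}.$$
Thus $\gamma\ge L$. ∎

We finish with the second part of Question 1, for $q=2$, $d=3$ and $M\to\infty$. Here we use the theorem of Kabatiansky and Panchenko [7] that $A_2(\ell,3)=(1-o(1))2^\ell/(\ell+1)$ as $\ell\to\infty$.

**Corollary 2.** $\displaystyle\limsup_{M\to\infty}\big(n_2(M,3)-n_2^\square(M,3)\big)=1.$

*Proof.* By Theorem 1, the upper limit is at least $1$. Conversely, let $N=n_2(M,3)$. Then $M>A_2(N-1,3)=(1-o(1))2^{N-1}/N$, so
$$N\le\log_2M+\log_2N+1+o(1).$$
This forces $N\le(1+o(1))\log_2M$, and hence
$$N\le\log_2M+\log_2\log_2M+1+o(1).$$
Theorem 3(b) for the complete graph, a case due to Alon [1], gives $n_2^\square(M,3)\ge\log_2M+\log_2\log_2M$. Subtracting completes the proof. ∎
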